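\documentclass[onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{question}{Question}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\emb}{\operatorname{emb}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Unlearnable Qsamples: Exponential Hardness of Preparing and Copying the Stationary States of Rapidly Mixing Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A qsample is the quantum state whose amplitudes are the square roots of a probability distribution. Wavefunction flows prepare qsamples from trained generative models, which raises the question of how much training can achieve. We show that every method of this kind can fail on distributions that are classically easy. We construct smooth, normalized densities in $d$ dimensions that Langevin dynamics samples in polynomial time. A quantum algorithm with $2^{d/100}$ black-box queries to the density and its gradient, and $2^{d/100}$ bits of parameters obtained by unlimited training, has average fidelity only $O(2^{-d/20})$ with their qsamples. The same bound holds for turning $m\le 2^{d/100}$ qsamples into $m+1$. Quantum parameters help only by acting as storage: supplying $k$ qsamples takes $\Omega(kd)$ qubits. These bounds also hold for random walks on cubic expanders, and give stoquastic, frustration-free Hamiltonians with constant gap whose ground states need oracle circuits of exponential size. The proof compares one large expander with many small ones, up to a constant factor and with no additive error.
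\end{abstract}

\maketitle

\section{Introduction}

Many quantum algorithms for statistical problems start from a \emph{qsample} of a distribution $p$, the state $\ket{\sqrt p}=\int\sqrt{p(x)}\ket x\,dx$. Running a classical sampler coherently does not produce this state, because the random seed stays entangled with the output. Which samplable distributions can also be qsampled has been a basic question since the work of Aharonov and Ta-Shma \cite{AT}. The main general tool is the quantum walk of a rapidly mixing Markov chain \cite{Szegedy}. It recognizes the stationary qsample efficiently, but to prepare that state it needs a warm start or an annealing path.

Layden, Sweke, Havl\'i\v{c}ek, Chowdhury and Neklyudov recently proposed another route \cite{Layden}. One first trains a flow model for $p$, and then simulates a Schr\"odinger equation built from its velocity field. This adds a resource to the problem, namely a trained model, which may be very expensive to find but cheap to use. It is natural to hope that training supplies what the Markov chain lacks. In particular, if $p$ can be evaluated and its Markov chain mixes rapidly, one might expect a small circuit for $\ket{\sqrt p}$ to exist, even if it is hard to find.

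We prove that this is false for black-box densities. Our examples are smooth densities $p=e^{-U}$ on the $d$-dimensional torus, with polynomially bounded Hessian and with polynomial Poincar\'e and log-Sobolev constants. The trainer sees all of $U$, computes for as long as it likes, and outputs $S$ bits. A quantum algorithm then receives these bits and $m\ge0$ perfect qsamples, and makes $Q$ queries to $U$ and $\nabla U$. Its average fidelity with $m+1$ qsamples is
\begin{equation}
O\Big(\big[(S+d)(Q+m+1)\big]^{10}\,2^{-d/4}\Big).
\label{eq:summary}
\end{equation}
The case $m=0$ rules out learned flows, learned annealing schedules, variational quantum circuits and learned warm starts all at once. The case $m>0$ shows that quantum training data cannot be extended by even one copy. Classical samples, meanwhile, cost $\poly(d)$ queries each and need no training.

The difficulty in proving such a bound is that removing $S$ bits of advice costs a factor $2^S$, which overwhelms the additive error of any ordinary indistinguishability argument. Our main technical step is a comparison with no additive error. The expectation of a low-degree function on one large random expander is at most $8$ times its largest absolute expectation on unions of small ones. On such a union, each extra qsample forces the algorithm to find a new component by blind search.

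We also describe what this means for wavefunction flows. Our densities are generated by regular flows, so the whole obstruction lies in representing the velocity field. A short complementary argument shows that regular wavefunction flows reduce to reversible classical computations, which addresses the two questions posed in Ref.~\cite{Layden}.

\section{Background}

\subsection{Qsamples}

Qsamples can be prepared efficiently when marginals are computable \cite{GR}, along slowly varying sequences of rapidly mixing chains \cite{AT,Somma,WA}, from warm starts \cite{Leng}, and from suitable couplings \cite{TW}. The standard evidence against a general method is that a swap test on two qsamples would solve graph isomorphism and all of statistical zero knowledge \cite{AT}. Black-box evidence comes from lower bounds for index erasure \cite{AMRR,LR} and for expansion testing \cite{ACL,KSS}. Those lower bounds do not allow advice that depends on the oracle.

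\subsection{Flow models}

A flow model \cite{Lipman,Song} specifies a velocity field $v_t$, which transports a simple density $p_0$ along the path solving $\partial_tp_t=-\nabla\cdot(v_tp_t)$. Ref.~\cite{Layden} observes that $\sqrt{p_t}$ then evolves under the continuity Hamiltonian $-\frac i2(\nabla\cdot v_t+v_t\cdot\nabla)$, and gives a digital simulation for smooth conservative fields. From the viewpoint of complexity theory, the weights of the model are classical advice. We allow the model to query the target density as well.

\subsection{Lower bounds with advice}

Lutomirski proposed superpositions over graph components as a source of hardness against classical witnesses \cite{Lutomirski}, motivated by quantum money \cite{Farhi}. For the associated decision problem, Natarajan and Nirkhe handled witnesses that depend on the components but not on the edges \cite{NN}. Liu, Mutreja and Yuen handled general witnesses under a pseudorandomness conjecture \cite{LMY}. We study state preparation, and do not settle that decision problem, but we need neither a restriction on the advice nor a conjecture.

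Classical oracles separating quantum from classical proofs and advice were found in Refs.~\cite{BHNZ,BHV}. Those proofs reuse a classical witness to guess many hidden points, and show that this is impossible. We borrow the idea of reuse, although in our setting points of the support can be generated at will. Miloschewsky, Podder and Rudolph derived circuit lower bounds for ground states of sparse Hamiltonians from such separations \cite{MPR}. In the frustration-free case their bound applies to circuits of restricted adaptivity. Finally, query lower bounds for cloning are known for Haar-random states with a quantum oracle \cite{AarMoney} and for subspace states \cite{AC}. Subspace states have short classical descriptions, so they do not withstand advice.

\section{Mapping expander graphs to probability densities}

\subsection{General case}

Let $n$ be a large even integer, and put
\begin{equation}
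\Sigma=\{0,\tfrac12\}^n,\qquad M=|\Sigma|=2^n,\qquad N=2^{n/2},\qquad d=2n .
\end{equation}
The letter $C$ denotes absolute constants. A \emph{graph} $G$ is a set of triples $(i,a,b)\in\{1,2,3\}\times\Sigma\times\Sigma$, each read as an edge of color $i$ between the left label $a$ and the right label $b$. Each label on each side meets at most one edge of each color. Its \emph{list} records its three neighbors, with a blank for each missing edge. A \emph{query} is the usual XOR oracle that returns the lists of one left label and one right label. Queries may be made in superposition.

For integers $c\ge0$ and $r\ge1$ with $cr\le M$, define a random graph $\G(c,r)$ as follows. Take $c$ disjoint \emph{blocks}, each having $r$ left and $r$ right vertices joined by three independent uniform perfect matchings, one per color. Then label the left and right vertices by two independent uniform injections into $\Sigma$.

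The hard ensemble $\G_*$ is $\G(1,N)$ conditioned on two events: the left label $0$ is used, and the second largest adjacency eigenvalue is at most $2.9$. The first event has probability $1/N$ and is independent of the second. The second has probability tending to one. Indeed, the sum of three independent uniform permutation matrices, restricted to the complement of the constant vector, has norm converging in probability to $2\sqrt2<2.9$ \cite{BC}. Hence, for large $n$ and every $F\ge0$,
\begin{equation}
\E_{\G_*}F\le2N\,\E_{\G(1,N)}F .
\label{eq:condition}
\end{equation}

\begin{definition}[Local encoding]
A local encoding consists of a measure space $\Omega$, measurable maps $\lambda,\rho:\Omega\to\Sigma$, a function $\beta\ge0$ with $\int\beta\le1$, and probability densities $\tau_{ab}$ for $a,b\in\Sigma$. We require that $\tau_{ab}(x)=0$ unless $\lambda(x)=a$ or $\rho(x)=b$. The encoding assigns to each graph the function
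\begin{equation}
p_G=\frac1Z\Big(\beta+\sum_{(i,a,b)\in G}\tau_{ab}\Big),\qquad Z=3N+\int\beta .
\label{eq:pG}
\end{equation}
\end{definition}

The value $p_G(x)$ is determined by the lists of the left label $\lambda(x)$ and the right label $\rho(x)$. For $G\sim\G(1,N)$, the function $p_G$ is a probability density. We use the same $Z$ for all other graphs, so in general $\ket{\sqrt{p_G}}$ is an unnormalized vector in $\mathsf L^2(\Omega)$.

\subsection{Special cases: vertices and smooth densities}

The \emph{vertex encoding} has $\Omega=\{\mathrm{left},\mathrm{right}\}\times\Sigma$ and $\beta=0$. Both maps return the label, and $\tau_{ab}$ is uniform on the two endpoints of the edge. For $G\sim\G_*$, the distribution $p_G$ is uniform on the $2N$ vertices. The lazy random walk from the left label $0$ samples it to error $\epsilon$ in $O(n+\log(1/\epsilon))$ steps.

The \emph{smooth encoding} has $\Omega=\T^d$, where $\T=\mathbb R/\mathbb Z$. The maps $\lambda$ and $\rho$ round the first and the last $n$ coordinates to $\Sigma$. Let $\ell=d^2$, and let $f(u)=c_0(1-16u^2)_+^\ell$ be normalized to a probability density on $[-\frac12,\frac12]$. Define
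\begin{equation}
\phi(x)=\prod_{j=1}^df(x_j),\qquad
\beta(x)=\prod_{j=1}^d\Big[\big(1-\tfrac1d\big)f(x_j)+\tfrac1d\Big],\qquad
\tau_{ab}(x)=\int_0^1\phi\big(x-\gamma_{ab}(s)\big)\,ds,
\end{equation}
where $\gamma_{ab}(s)=(a,2sb)$ for $s\le\frac12$ and $\gamma_{ab}(s)=((2-2s)a,b)$ for $s\ge\frac12$. Each edge thus becomes a tube from $(a,0)$ through $(a,b)$ to $(0,b)$. The background $\beta$ leads the rest of the torus toward the vertex at the origin.

The first half of a tube lies in $\{\lambda=a\}$ and the second half in $\{\rho=b\}$. Outside these sets, $\tau_{ab}$ vanishes together with its derivatives of order below $\ell$. Write $U=-\ln p_G$. A phase or binary query to $U$ and $\nabla U$, at any precision, can then be simulated with two graph queries: compute the two lists, act, and uncompute. It therefore suffices to prove lower bounds for graph queries.

\begin{theorem}[Regularity and mixing]
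\label{thm:mixing}
For every $G$ in the support of $\G_*$, the smooth encoding $p=p_G=e^{-U}$ is a positive density of class $\mathsf C^{\ell-1}$ with the following properties.
\begin{enumerate}
\item $|U|\le Cd\ln d$, and $|\partial^\kappa p|\le Cd^{2|\kappa|}p$ for multi-indices with $|\kappa|\le3$. In particular, $\|\nabla U\|^2$ and the norm of the Hessian of $U$ are at most $Cd^5$.
\item $\Var_p(g)\le42d\int\|\nabla g\|^2p$ and $\Ent_p(g^2)\le Cd^6\int\|\nabla g\|^2p$ for all $g\in\mathsf C^1$.
\item The Euler discretization of Langevin dynamics, started from the uniform distribution, samples $p$ to total variation error $\epsilon$ with $\poly(d/\epsilon)$ evaluations of $\nabla U$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mixing}.
\end{proof}

\subsection{Context}

Two remarks explain the setting. First, an unconditional result calls for an oracle. If $U$ has a small circuit, then a counting oracle prepares its qsample \cite{GR}, so hardness would imply quantum circuit lower bounds for $\#\mathsf P$. On the other hand, letting the model query $U$ rules out any argument based on description length alone, since Langevin dynamics is a very short program that samples $p$.

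Second, the usual swap test argument gives no evidence of hardness here. If $p$ and $q$ can be sampled and their normalized densities evaluated, then $\langle\sqrt p|\sqrt q\rangle=\E_p\sqrt{q/p}$ is easy to estimate classically. Our states are computationally tractable in the sense of Van den Nest \cite{VdN}, relative to the oracle and up to the sampling error.

\section{Lower bounds for preparing and copying qsamples}

We first state the results. An algorithm receives $\ket{\sqrt{p_G}}^{\otimes m}$, a workspace of any size in a fixed state, and possibly advice that depends arbitrarily on $G$. It alternates $Q$ queries with arbitrary unitaries independent of $G$. It then outputs $m+k$ registers, where $k\ge1$. If their reduced state is $\varrho_G$, its \emph{fidelity} is
\begin{equation}
F(G)=\bra{\sqrt{p_G}}^{\otimes(m+k)}\,\varrho_G\,\ket{\sqrt{p_G}}^{\otimes(m+k)} .
\label{eq:F}
\end{equation}
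Randomness and intermediate measurements are included by purification. Throughout, set
\begin{equation}
D=12(Q+2m+k).
\end{equation}

\begin{theorem}[Bound with quantum advice]
\label{thm:main}
For all large even $n$, every local encoding, and every algorithm with $S$ qubits of advice,
\begin{equation}
\E_{\G_*}F\le2^{S+6}N^3\left(\frac{256D^{10}}N\right)^k .
\end{equation}
\end{theorem}

\begin{corollary}[Bound with classical advice]
\label{cor:main}
If the advice consists of $S$ classical bits and $k=1$, then
\begin{equation}
\E_{\G_*}F\le\frac{C\,[(S+n)(Q+m+1)]^{10}}N .
\end{equation}
\end{corollary}

Since $N=2^{d/4}$, the corollary gives Eq.~\eqref{eq:summary}. In the vertex encoding, appending the known vertex $0$ to the input already achieves fidelity $1/(2N)$. Polynomial resources therefore improve on this trivial strategy by only a polynomial factor. We have not tried to optimize the exponent $10$.

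We use the polynomial method \cite{BBCMW}. A function of $G$ has \emph{degree at most $j$} if it agrees on all graphs with a polynomial of degree at most $j$ in the indicators $\mathbf 1[e\in G]$. The coefficients may be scalars, vectors or operators.

The indicator that a list entry has a given value has degree at most one. For a blank entry it is, for example, $1-\sum_b\mathbf 1[(i,a,b)\in G]$. Summing over the two labels and the six entries of their lists shows that a query has degree at most $6$. Splitting $\Omega$ according to $(\lambda,\rho)$ shows in the same way that $\ket{\sqrt{p_G}}$ has degree at most $6$.

For an algorithm without advice, the final vector $\Psi_G$ and the fidelity \eqref{eq:F} are defined on all graphs, with unnormalized inputs where necessary. Then $\Psi_G$ has degree at most $6(Q+m)$, and $F\ge0$ has degree at most $D$.

\subsection{Many small components}

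Suppose that $G$ consists of many small blocks. Measuring $m+k$ qsamples would typically reveal $m+k$ different blocks. The $m$ inputs account for only $m$ of them, and following edges never leads to another. The other $k$ must be found among labels that are almost all unused.

\begin{lemma}[Small components]
\label{lem:small}
Suppose that $N\ge256D^{10}$. For every algorithm without advice, and all integers $2\le r\le16D^8$ and $0\le c\le N/r$,
\begin{equation}
\E_{\G(c,r)}F\le4M\left(\frac{64D^{10}}N\right)^k .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

The proof adapts the derivative argument behind direct product theorems for search \cite{AarAdvice,KSW}. Copies of subset states were treated by the polynomial method in Ref.~\cite{AKKT}.

\subsection{Extrapolating to one component}

The next lemma transfers this bound to a connected graph. Its essential feature is that $\delta$ may be arbitrarily small.

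\begin{lemma}[Multiplicative comparison]
\label{lem:compare}
Let $F$ be any real function of degree at most $D$, where $D\ge2$ and $N\ge256D^{10}$. Suppose that $|\E_{\G(c,r)}F|\le\delta$ for all integers $4D^4\le r\le16D^8$ and $0\le c\le N/r$. Then $|\E_{\G(1,N)}F|\le8\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:compare}.
\end{proof}

The closest precedent is the work of Ambainis, Childs and Liu \cite{ACL}. Following Aaronson \cite{AarCollision}, they approximate acceptance probabilities on unions of random graphs by rational functions, up to an additive error. We obtain an exact formula by deleting leaves from the subgraphs being counted. Extrapolating in the reciprocal of a size parameter also appears in Zhandry's small-range distributions \cite{Zhandry} and in the study of random permutations \cite{CGTV}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider first an algorithm without advice. We may assume $N\ge256D^{10}$, since $F\le1$ on $\G_*$. Lemmas~\ref{lem:small} and \ref{lem:compare} give $\E_{\G(1,N)}F\le32N^2(64D^{10}/N)^k$. Equation~\eqref{eq:condition} then proves the case $S=0$.

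For general $S$, replace the advice by the maximally mixed state, as in Ref.~\cite{AarAdvice}. Every $S$-qubit state is at most $2^S$ times this state in the operator order, and $F$ is a positive linear functional of the advice. The replacement therefore loses at most a factor $2^S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $F_s$ be the fidelity when the advice is fixed to the string $s$. For any integer $k\ge1$, the power $F_s^k$ is the fidelity of $k$ independent runs. Together these form an algorithm without advice that has $km$ inputs, $k$ extra outputs and $kQ$ queries. By Jensen's inequality and Theorem~\ref{thm:main},
\begin{equation}
\E_{\G_*}\max_sF_s\le\Big(\sum_s\E_{\G_*}F_s^k\Big)^{1/k}
\le\big(2^{S+6}N^3\big)^{1/k}\,\frac{256\,[12k(Q+2m+1)]^{10}}N .
\end{equation}
Taking $k=S+6+3n/2$ makes the first factor equal to $2$.
\end{proof}

\section{Applications}

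\subsection{Circuits, warm starts and storage}

The advice in Corollary~\ref{cor:main} can describe an entire circuit over a finite gate set with oracle gates. Markov's inequality then shows that a typical $G\sim\G_*$ defeats all such circuits simultaneously: for some constant $\alpha>0$, every circuit of size at most $2^{\alpha n}$ has fidelity at most $2^{-\alpha n}$ with the qsample. We record four consequences of our bounds.

\begin{enumerate}
\item \emph{Warm starts.} The warm start assumed by quantum algorithms for coherent Gibbs states, such as Ref.~\cite{Leng}, cannot be derived from smoothness and a log-Sobolev inequality. This remains true given the normalizing constant, classical samples and unlimited preprocessing.

\item \emph{Ground states.} In the vertex encoding let $H=3I-A_G$, where $A_G$ is the adjacency matrix on $\Omega$. This Hamiltonian is $4$-sparse and stoquastic. It is a sum of three positive semidefinite terms, one per color, that all annihilate $\ket{\sqrt{p_G}}$. That state is its unique ground state, and the gap is at least $0.1$. Preparing it nevertheless requires circuits of size $2^{\Omega(n)}$ with oracle access to $H$. Unlike the frustration-free bound of Ref.~\cite{MPR}, this places no limit on adaptivity.

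\item \emph{Unclonability.} Because of the gap, anyone can verify this qsample by phase estimation. By Corollary~\ref{cor:main}, nobody can efficiently turn $m$ copies into $m+1$, even after arbitrary preprocessing with a short classical output.

\item \emph{Storage.} If $D=\poly(n)$, then Theorem~\ref{thm:main} shows that average fidelity $1/2$ requires $S\ge(k-3)n/2-O(k\log n)$ qubits of advice. In the vertex encoding, storing the $k$ qsamples takes $k(n+1)$ qubits. As $k$ and $n$ grow, no quantum model improves on plain storage by more than a factor $2+o(1)$.
\end{enumerate}

\subsection{The reach of wavefunction flows}

To locate the obstruction, we give a version of the construction in Ref.~\cite{Layden} that needs bounds on first derivatives only. In this subsection, position registers are continuous and we ignore rounding in elementary real arithmetic.

Let $h=1/J$ for an integer $J$, let $\nu$ be the wrapped Gaussian on $\T^d$ with covariance $\sigma^2hI$, and let $\hat v$ be an approximation to the velocity field. Define two densities on paths $(x_0,\dots,x_J)$:
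\begin{align}
P_\to&=p_0(x_0)\prod_{j=1}^J\nu\big(x_j-x_{j-1}-h\hat v_{(j-1)h}(x_{j-1})\big),\\
P_\leftarrow&=p_1(x_J)\,B,\qquad B=\prod_{j=1}^J\nu\big(x_{j-1}-x_j+h\hat v_{jh}(x_j)\big).
\end{align}
Adding $x_{j-1}+h\hat v_{(j-1)h}(x_{j-1})$ to register $j$, for $j=1,\dots,J$, maps $\ket{\sqrt{p_0}}\ket{\sqrt\nu}^{\otimes J}$ to $\ket{\sqrt{P_\to}}$. Subtracting $x_j-h\hat v_{jh}(x_j)$ from register $j-1$, in the same order, maps $\ket{\sqrt{P_\leftarrow}}$ to $\ket{\sqrt\nu}^{\otimes J}\ket{\sqrt{p_1}}$. Both operations are reversible classical computations.

\begin{theorem}[Flows as reversible circuits]
\label{thm:flow}
Let $(p_t)_{t\in[0,1]}$ be a positive probability path on $\T^d$, of class $\mathsf C^1$ in $t$ and $\mathsf C^2$ in $x$, generated by a $\mathsf C^1$ field $v$. Suppose that $\|v\|$, the Lipschitz constant of $v$ in $(t,x)$, and $\int\|\nabla\ln p_t\|^2p_t$ are all bounded by $\Lambda\ge1$. For each $\epsilon\in(0,1)$ there are $\sigma,h,\eta\ge1/\poly(d\Lambda/\epsilon)$ such that $\sup\|\hat v-v\|\le\eta$ implies
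\begin{equation}
\big\|\sqrt{P_\to}-\sqrt{P_\leftarrow}\big\|_{\mathsf L^2}\le\epsilon .
\end{equation}
The two operations above then prepare $\ket{\sqrt{p_1}}$ from $\ket{\sqrt{p_0}}$ with error at most $\epsilon$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

For our smooth densities, consider the diffusion path $p_t=p_G*\mathcal N(0,T(1-t)I)$, whose velocity is $\frac T2\nabla\ln p_t$. For a suitable $T=O(\log(d/\epsilon))$, the density $p_0$ is within $\epsilon$ of $1$ everywhere. The derivative bounds of Theorem~\ref{thm:mixing} are preserved by convolution, so $\Lambda=\poly(d/\epsilon)$. An oracle for this velocity would therefore give the qsample with polynomially many queries. By Corollary~\ref{cor:main}, for typical $G$ no model with $2^{o(d)}$ bits and $2^{o(d)}$ queries to $U$ can supply that oracle.

Theorem~\ref{thm:flow} also bears on the two questions of Ref.~\cite{Layden}. Call a family of flows \emph{efficient} if $p_0$ is uniform, the theorem applies with $\Lambda=\poly(d)$, and classical circuits of polynomial size evaluate $v$ to any inverse polynomial accuracy.

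\begin{corollary}[Limits of efficient flows]
\label{cor:flow}
(a) The endpoint of an efficient flow can be sampled to inverse polynomial total variation error in classical polynomial time, given the circuit for $v$.

(b) Suppose that there are one-way permutations secure against classical circuits of polynomial size. Then there are distributions $p$, with efficient samplers and exact polynomial-size qsample circuits, such that no efficient flow achieves $\|\sqrt{p_1}-\sqrt p\|_{\mathsf L^2}\le1/40$. Here bit strings are identified with the $2^d$ subcubes of $\T^d$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

By (a), efficient flows give no hardness of sampling, although their trajectories may separate by a factor $e^\Lambda$. Simulating them and measuring position is not $\mathsf{BQP}$-hard unless $\mathsf{BQP}=\mathsf{BPP}$. By (b), qsample circuits cannot in general be compiled into efficient flows.

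\section{Conclusion}

For black-box densities, smoothness, known normalization, rapid mixing and unlimited training together do not suffice to prepare a qsample, or to copy one. Successful methods must use further structure, such as an accessible annealing path, coupling or velocity field. Our examples are constructed to be hard, and they do not show that any particular distribution arising in practice lacks such structure. Two questions remain.

\begin{question}[Constant condition number]
Does a superpolynomial lower bound with advice hold when the Hessian bound and the log-Sobolev constant are both independent of the dimension?
\end{question}

\begin{question}[Explicit energies]
Under a standard cryptographic assumption, is there a family of normalized, rapidly mixing densities whose qsamples cannot be prepared efficiently from a circuit for $U$?
\end{question}

\appendix

\section{Regularity and mixing}
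\label{app:mixing}

We prove the three parts of Theorem~\ref{thm:mixing} in order.

\subsection{Derivative bounds}

Let $\omega(u)=(1-16u^2)_+$, so that $f=c_0\omega^\ell$ is of class $\mathsf C^{\ell-1}$. We have $\omega^\ell\ge3/4$ for $|u|\le1/(8d)$, which gives $1\le c_0\le6d$. Also $\beta\ge d^{-d}$, and at most six edges contribute to $p$ or its derivatives at any point. Thus $d^{-d}/Z\le p\le7c_0^d$, which bounds $|U|$.

For $i\le3$ we have $|f^{(i)}|\le C\ell^ic_0\omega^{\ell-i}$. Since $\omega\le1$, it follows that for $|\kappa|=j\le3$,
\begin{equation}
|\partial^\kappa\phi(x)|\le C\ell^jc_0^d\prod_l\omega(x_l)^{\ell-j}=C\ell^jc_0^{dj/\ell}\,\phi(x)^{1-j/\ell}.
\end{equation}
For every $y\ge0$, we have $y^{1-j/\ell}\le(y+\beta)^{1-j/\ell}\le d^{dj/\ell}(y+\beta)$. Moreover, $(c_0d)^{dj/\ell}\le(6d^2)^{3/d}\le C$. Applying these bounds to translates of $\phi$ and integrating along $\gamma_{ab}$ gives
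\begin{equation}
|\partial^\kappa\tau_{ab}|\le C\ell^j(\tau_{ab}+\beta).
\end{equation}

Each factor $f_1=(1-1/d)f+1/d$ of $\beta$ satisfies $f_1\ge f/2$ and $f_1\ge1/d$. Hence $|f_1^{(i)}|\le C\ell^i(c_0d)^{i/\ell}f_1\le C\ell^if_1$, and so $|\partial^\kappa\beta|\le C\ell^j\beta$. Summing the at most seven terms gives $|\partial^\kappa p|\le C\ell^jp$. The entries of the gradient and Hessian of $U$ are therefore $O(d^2)$ and $O(d^4)$, respectively. This proves part 1.

\subsection{Functional inequalities}

Let $w$ be an even probability density on $[-\frac12,\frac12]$ that is nonincreasing in $|u|$. By Cauchy--Schwarz,
\begin{equation}
\int_0^{1/2}\big(g(u)-g(0)\big)^2w(u)\,du
\le\int_0^{1/2}g'(s)^2\int_s^{1/2}u\,w(u)\,du\,ds
\le\int_0^{1/2}g'(s)^2w(s)\,ds .
\end{equation}
The same holds on the negative half, so $w$ has Poincar\'e constant at most $1$. By tensorization, so do $\beta$ and every translate of $\phi$.

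Fix $g\in\mathsf C^1(\T^d)$. For an edge $e=(i,a,b)$ write $\tau_e=\tau_{ab}$ and $\gamma_e=\gamma_{ab}$. Put
\begin{equation}
E_e=\int\|\nabla g\|^2\tau_e,\qquad E=\sum_{e\in G}E_e,\qquad E_0=\int\|\nabla g\|^2\beta,\qquad
\bar g(y)=\int g(x)\phi(x-y)\,dx .
\end{equation}
We have $\nabla\bar g(y)=\int\nabla g(x)\phi(x-y)\,dx$, and $\gamma_e$ has speed at most $\sqrt n$. Therefore, for all $s,s'\in[0,1]$,
\begin{equation}
\big|\bar g(\gamma_e(s))-\bar g(\gamma_e(s'))\big|^2\le nE_e .
\label{eq:osc}
\end{equation}
For a vertex $v$, let $g_v$ be the value of $\bar g$ at its position $(a,0)$ or $(0,b)$. Let $\mu$ be the average of these $2N$ values. The graph Laplacian has gap at least $0.1$, so Eq.~\eqref{eq:osc} gives
\begin{equation}
\sum_v(g_v-\mu)^2\le10nE .
\label{eq:graphPI}
\end{equation}

Now apply the Poincar\'e inequality to each translate of $\phi$ in a tube, and compare its mean with the value at the left endpoint $a(e)$. This yields
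\begin{equation}
\sum_e\int(g-\mu)^2\tau_e\le\sum_e\Big[E_e+2nE_e+2(g_{a(e)}-\mu)^2\Big]\le(1+62n)E .
\end{equation}
For the background, let $\mu_0=\int g\beta$. Since $\beta\ge(1-1/d)^d\phi\ge\phi/4$, we have $(\bar g(0)-\mu_0)^2\le\int(g-\mu_0)^2\phi\le4E_0$. The origin is the position of a vertex, so Eq.~\eqref{eq:graphPI} gives $(\bar g(0)-\mu)^2\le10nE$. Thus
\begin{equation}
\int(g-\mu)^2\beta\le E_0+(\mu_0-\mu)^2\le9E_0+20nE .
\end{equation}
Adding the last two displays and dividing by $Z$ gives $\Var_p(g)\le42d\,(E+E_0)/Z=42d\int\|\nabla g\|^2p$.

For the log-Sobolev inequality we use two standard facts \cite{BGL}. The uniform measure on $\T^d$ satisfies $\Ent_{\rm unif}(g^2)\le\int\|\nabla g\|^2$. Rothaus's lemma states that $\Ent_p(g^2)\le\Ent_p((g-\E_pg)^2)+2\Var_p(g)$. The first fact and part 1 give
\begin{equation}
\Ent_p(g^2)=\Ent_{\rm unif}(g^2p)+\int g^2Up\le2\int\|\nabla g\|^2p+Cd^5\int g^2p .
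\end{equation}
Apply this to $g-\E_pg$, and use Rothaus's lemma and the Poincar\'e inequality. This proves part 2.

\subsection{Langevin dynamics}

The $\chi^2$-divergence of the uniform distribution from $p$ is at most $\max e^U\le e^{Cd\ln d}$. Under $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$, the Poincar\'e inequality shrinks it by a factor $e^{-t/(21d)}$. Time $T=O(d^2\ln d+d\ln(1/\epsilon))$ therefore gives total variation error $\epsilon/2$.

By Girsanov's theorem and part 1, the relative entropy of this process with respect to its Euler scheme of step $h$ is at most $CTd^{10}(h^2d^5+hd)$. By Pinsker's inequality, a step $h=1/\poly(d/\epsilon)$ adds error at most $\epsilon/2$. This proves part 3. \qed

\section{Lower bound details: small components}
\label{app:small}

We use A.~A.~Markov's inequality: a real polynomial $g$ of degree at most $j$, on an interval of length $\Delta$, satisfies $\max|g'|\le(2j^2/\Delta)\max|g|$.

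\begin{lemma}
\label{lem:net}
In this setting, suppose that every point of the interval is within $\Delta/(4j^2)$ of a point of the interval where $|g|\le\delta$. Then $\max|g|\le2\delta$.
\end{lemma}
\begin{proof}
The mean value theorem gives $\max|g|\le\delta+\frac12\max|g|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $L=\lfloor M/r\rfloor$ and $t=m+k$. We can sample $\G(c,r)$ by sampling $\G(L,r)$ and keeping a uniformly random set of $c$ blocks. Fix the graph with $L$ blocks. For $z\in\{0,1\}^L$, let $G_z$ consist of the blocks with $z_j=1$, which we call \emph{kept}. We bound the average of $F(G_z)$ over strings of weight $|z|=c$. By Eq.~\eqref{eq:pG},
\begin{equation}
\int p_{G_z}\le\frac{r(|z|+1)}N\quad\text{for all }z,\qquad\qquad\int p_{G_z}\le1\quad\text{if }|z|=c .
\label{eq:mass}
\end{equation}

A point $x$ \emph{touches} a block if $\lambda(x)$ is one of its left labels or $\rho(x)$ is one of its right labels. Each point touches at most two of the $L$ blocks. Partition $\Omega^t$ according to the number of distinct kept blocks touched by the $t$ points. Let $A_0$ be the set where this number is at most $m$, let $A_i$ be the set where it equals $m+i$ for $0<i<k$, and let $A_k$ be the set where it is at least $m+k$. Define
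\begin{equation}
\mu_i(z)=\int_{A_i}p_{G_z}^{\otimes t},\qquad\theta_i(z)=\big\|\mathbf 1_{A_i}\Psi_{G_z}\big\|^2,
\end{equation}
where $\mathbf 1_{A_i}$ acts on the output registers. Inserting these projectors gives $\sqrt F\le\sum_i\sqrt{\mu_i\theta_i}$, and hence
\begin{equation}
F(G_z)\le(k+1)\sum_{i=0}^k\mu_i(z)\,\theta_i(z).
\label{eq:split}
\end{equation}

\textbf{The target.} Let $|z|=c$. Regard $p_{G_z}$ as a sum of \emph{sources}, namely the background and the kept blocks. Each source has mass at most $r/N$, and their total mass is at most $1$. A point drawn from a block touches that block.

Expand $p_{G_z}^{\otimes t}$ over sequences of $t$ sources. A sequence can contribute to $A_i$ only if it contains at most $m+i$ distinct blocks. At least $k-i$ of its positions then hold either the background or a block that occurred earlier. There are at most $t^{k-i}$ ways to choose $k-i$ such positions. At each of them, given the earlier entries, at most $t$ sources are possible. Therefore
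\begin{equation}
\mu_i(z)\le\left(\frac{t^2r}N\right)^{k-i}\le\left(\frac{16D^{10}}N\right)^{k-i}.
\label{eq:mu}
\end{equation}

\textbf{The output.} By Eq.~\eqref{eq:mass}, $\theta_0(z)\le1$ when $|z|=c$. Now let $i\ge1$. Each edge indicator of $G_z$ is either zero or a bit of $z$. For a fixed tuple of points, membership in $A_i$ depends on at most $2t$ bits. Thus $\theta_i$ is a polynomial in $z$ of degree at most $2t+12(Q+m)\le D$. It vanishes when $|z|<m+i$.

Let $\Theta(q)$ be the mean of $\theta_i$ when the bits are independent and equal to $1$ with probability $q$. This is a polynomial of degree at most $D$, and it is divisible by $q^{m+i}$. Under this distribution,
\begin{equation}
\E(|z|+1)^m\le(Lq+m)^m .
\end{equation}
To see this, expand the power. Each successive factor is either a new bit, with at most $L$ choices of weight $q$, or the constant or an earlier bit, with at most $m$ choices of weight $1$.

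Put $q_0=N/(rL)$, so that $q_0\le2/N$. The algorithm preserves the norm of its input, so Eq.~\eqref{eq:mass} gives, for $q_0\le q\le1$,
\begin{equation}
\Theta(q)\le\left(\frac q{q_0}+\frac{mr}N\right)^m\le\left(\frac q{q_0}\right)^me^{m^2r/N}\le2\left(\frac q{q_0}\right)^m .
\end{equation}
The last step uses $m^2r\le16D^{10}\le N/16$.

Hence $g(q)=(q_0/q)^m\Theta(q)$ is a polynomial of degree at most $D$, divisible by $q^i$, with $0\le g\le2$ on $[q_0,1]$. Since $q_0\le1/(4D^2)$, Lemma~\ref{lem:net} gives $|g|\le4$ on $[0,1]$. Applying Markov's inequality $i$ times, followed by Taylor's theorem at $0$, gives $|g(q)|\le4(2D^2q)^i$. At $q=c/L\le q_0$ we obtain
\begin{equation}
\Theta(c/L)\le4\,(4D^2/N)^i .
\end{equation}
For this $q$, the weight $c$ is a mode of the binomial distribution, so it has probability at least $1/(L+1)\ge1/M$. As $\theta_i\ge0$, we conclude that
\begin{equation}
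\E_{|z|=c}\,\theta_i(z)\le4M\,(4D^2/N)^i .
\label{eq:theta}
\end{equation}
This also holds for $i=0$.

Substituting Eqs.~\eqref{eq:mu} and \eqref{eq:theta} into Eq.~\eqref{eq:split} bounds the average of $F$ by $4M(k+1)^2(16D^{10}/N)^k$. The lemma follows because $(k+1)^2\le4^k$.
\end{proof}

\section{Lower bound details: extrapolation}
\label{app:compare}

Write $(y)_j=y(y-1)\cdots(y-j+1)$, and let $w(x)=\prod_{l=1}^{D-1}(1-lx)^D$.

\begin{lemma}
\label{lem:rational}
Let $F$ be a real function of degree at most $D$. There is a function $P(c,r)$, defined for real $c$ and real $r\ge D$, with the following properties.
\begin{enumerate}
\item $P(c,r)=\E_{\G(c,r)}F$ for integers $c\ge0$ and $r\ge D$ with $cr\le M$.
\item For fixed $r$, it is a polynomial in $c$ of degree at most $2D$.
\item For $0<x\le1/D$, we have $P(Nx,1/x)=A(x)/w(x)$, where $A$ is a polynomial of degree at most $D^2$.
\end{enumerate}
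\end{lemma}

\begin{proof}
A \emph{pattern} is a finite bipartite graph with designated sides and colored edges. It may have isolated vertices, and parallel edges of different colors. Let $\emb(H)$ count the injective maps from a pattern $H$ into the $2cr$ vertices of $G\sim\G(c,r)$ that preserve sides and send edges to edges of the same color.

By linearity, we may assume that $F$ is a monomial. It is then the indicator that $G$ contains a particular labeled pattern $H$, with at most $D$ edges and $2D$ vertices. If $H$ has $u$ left and $v$ right vertices, averaging over the labels gives
\begin{equation}
\E F=\frac{\E\emb(H)}{(M)_u(M)_v}.
\end{equation}
The denominator does not depend on $c$ or $r$, so it remains to treat the numerator.

\textbf{Removing vertices of degree below two.} If two edges of the same color meet in $H$, then $\emb(H)=0$. Otherwise we use two identities. If $y$ is an isolated vertex and its side of $H$ has $j$ vertices, then
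\begin{equation}
\emb(H)=(cr-j+1)\emb(H-y).
\end{equation}
If $y$ has degree one, then
\begin{equation}
\emb(H)=\emb(H-y)-\sum_{y'}\emb(H_{y=y'}),
\end{equation}
where $y'$ ranges over the other vertices on the same side, and $H_{y=y'}$ identifies $y$ with $y'$. Indeed, every vertex of $G$ has exactly one neighbor of each color, so an embedding of $H-y$ determines the only possible image of $y$. This image is either unused or equal to the image of exactly one $y'$.

Both identities reduce the number of vertices and do not increase the number of edges. By induction,
\begin{equation}
\emb(H)=\sum_K\alpha_K(cr)\emb(K).
\label{eq:cores}
\end{equation}
Here each $K$ is properly colored, has at most $D$ edges, and is empty or has minimum degree at least two. Each $\alpha_K$ is a polynomial depending only on $H$ and $K$, with $\deg\alpha_K+|V(K)|\le2D$.

\textbf{Counting the remaining patterns.} An embedding places each connected component of $K$ inside one block. Grouping the components that share a block gives
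\begin{equation}
\E\emb(K)=\sum_{\mathcal P}(c)_{|\mathcal P|}\prod_{Y\in\mathcal P}\frac{(r)_{u_Y}(r)_{v_Y}}{\prod_{i=1}^3(r)_{e_{Y,i}}}.
\label{eq:embK}
\end{equation}
The sum runs over partitions $\mathcal P$ of the set of components. A part $Y$ has $u_Y$ left vertices, $v_Y$ right vertices and $e_{Y,i}$ edges of color $i$. We used that a uniform perfect matching contains $e$ specified disjoint edges with probability $1/(r)_e$. Define $P$ by Eqs.~\eqref{eq:cores} and \eqref{eq:embK}. Property 1 is immediate, and property 2 follows from $|\mathcal P|\le|V(K)|$.

Now substitute $c=Nx$ and $r=1/x$. The coefficients $\alpha_K(cr)=\alpha_K(N)$ become constants. With $e_Y=\sum_ie_{Y,i}$, a term of Eq.~\eqref{eq:embK} becomes
\begin{equation}
(Nx)_{|\mathcal P|}\prod_{Y\in\mathcal P}x^{\,e_Y-u_Y-v_Y}\,
\frac{\prod_{l=1}^{u_Y-1}(1-lx)\prod_{l=1}^{v_Y-1}(1-lx)}{\prod_{i=1}^3\prod_{l=1}^{e_{Y,i}-1}(1-lx)} .
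\end{equation}
Minimum degree two implies $e_Y\ge u_Y+v_Y$, so no negative power of $x$ occurs. The full numerator has degree at most $|\mathcal P|+\sum_Y(e_Y-2)\le D$. The denominator has at most $D$ factors, each of the form $1-lx$ with $l<D$, so it divides $w$. Since $\deg w=D^2-D$, property 3 follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $r_0=4D^4$, and fix an integer $r$ with $r_0\le r\le r_0^2=16D^8$. The polynomial $P(\cdot,r)$ has degree at most $2D$ and is bounded in absolute value by $\delta$ at the integers in $[0,N/r]$. This interval has length at least $16D^2$, and each of its points is within $1$ of such an integer. Lemma~\ref{lem:net} gives $|P(N/r,r)|\le2\delta$, whether or not $r$ divides $N$.

On $[0,1/r_0]$ we have $1\ge w(x)\ge1-D^3x/2\ge1/2$. Thus $|A(1/r)|\le2\delta$ for all the integers $r$ above. Every point of $[0,1/r_0]$ lies within $1/r_0^2$ of one of these points $1/r$. This is the spacing that Lemma~\ref{lem:net} requires for degree $D^2$, so $|A|\le4\delta$ on the whole interval. Finally, $1/N$ lies in this interval, and therefore
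\begin{equation}
\big|\E_{\G(1,N)}F\big|=|P(1,N)|=\frac{|A(1/N)|}{w(1/N)}\le8\delta .
\end{equation}
\end{proof}

\section{Proofs for flow models}
\label{app:flow}

We use forward and backward diffusions with common marginals, as in Refs.~\cite{Song,ABV}, and compare them with their Euler schemes by Girsanov's theorem, as in Ref.~\cite{CCL}.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Let $s_t=\nabla\ln p_t$, and consider
\begin{equation}
dX_t=\Big(v_t+\frac{\sigma^2}2s_t\Big)(X_t)\,dt+\sigma\,dW_t,\qquad X_0\sim p_0 .
\end{equation}
The drift is bounded and Lipschitz in $x$. By the continuity equation, $p_t$ solves the associated Fokker--Planck equation, so $X_t\sim p_t$. The time reversal of $X$ is a diffusion with the same noise and with drift $-v_t+\frac{\sigma^2}2s_t$ \cite{HP}. Let $P$ be the law of $(X_0,X_h,\dots,X_1)$.

Choose $\sigma^2=\epsilon^2/(3\Lambda)$. For $|t-t'|\le h$ we then have $\E\|X_t-X_{t'}\|^2\le C(\Lambda^2h^2+dh)$. Write $t_-$ for the last grid time before $t$. Girsanov's theorem and data processing give
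\begin{align}
\mathrm{KL}(P\,\|\,P_\to)
&\le\frac1{2\sigma^2}\int_0^1\E\Big\|v_t(X_t)+\frac{\sigma^2}2s_t(X_t)-\hat v_{t_-}(X_{t_-})\Big\|^2dt\nonumber\\
&\le\frac{3\sigma^2\Lambda}8+\frac3{2\sigma^2}\Big[\eta^2+C\Lambda^2(\Lambda^2h^2+dh)\Big].
\end{align}
The first term equals $\epsilon^2/8$. Inverse polynomial choices of $\eta$ and $h$ make the second at most $\epsilon^2/8$. The same calculation for the reversed process gives $\mathrm{KL}(P\,\|\,P_\leftarrow)\le\epsilon^2/4$. The theorem follows from $\|\sqrt P-\sqrt{P'}\|_{\mathsf L^2}^2\le\mathrm{KL}(P\,\|\,P')$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
For (a), sample the chain $P_\to$ and output $x_J$. Under $P_\leftarrow$ this coordinate has law $p_1$, and the two path laws are within $\epsilon$ in total variation.

For (b), let $\Pi$ be a one-way permutation of $\{0,1\}^n$. Let $p$ be the law of $(\Pi(y),b,b\cdot y\bmod2)$ for uniform $y$ and $b$, so that here $d=2n+1$. By the Goldreich--Levin theorem \cite{GL}, circuits of polynomial size cannot distinguish $p$ from uniform with non-negligible advantage.

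To prepare its qsample, start with a control qubit in $\ket+$. If the control is $0$, prepare $\ket+^{\otimes2n}$. If it is $1$, prepare $2^{-n/2}\sum_y\ket{\Pi(y),y}$ and apply Hadamard gates to the second register. A final Hadamard gate on the control gives $\ket{\Pi(y),b,z}$ the amplitude $2^{-n-1}(1+(-1)^{z+b\cdot y})$. This is exactly $\ket{\sqrt p}$.

As a density on the torus, $p$ takes only the values $0$ and $2$. Suppose that an efficient flow ends within $1/40$ of it. Theorem~\ref{thm:flow}, with $\epsilon=1/40$, gives $\|\sqrt{P_\to}-\sqrt{pB}\|_{\mathsf L^2}\le1/20$. Given a string, choose $x_J$ uniformly in its subcube, sample the rest of the path from $B$, and compute $R=P_\to/B$.

If the string is uniform, then $\E R=1$, so $\Pr[R\ge3/2]\le2/3$. If it is drawn from $p$, then $\E(\sqrt{R/2}-1)^2\le1/400$, so
\begin{equation}
\Pr[R<3/2]\le\frac1{400\,(1-\sqrt{3/4})^2}<0.14 .
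\end{equation}
This distinguishes the two cases with constant advantage, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AT} D. Aharonov and A. Ta-Shma, Adiabatic quantum state generation and statistical zero knowledge, STOC (2003).
\bibitem{Szegedy} M. Szegedy, Quantum speed-up of Markov chain based algorithms, FOCS (2004).
\bibitem{Layden} D. Layden, R. Sweke, V. Havl\'i\v{c}ek, A. Chowdhury, and K. Neklyudov, Wavefunction flows: Efficient quantum simulation of continuous flow models, arXiv preprint (October 2025).
\bibitem{GR} L. Grover and T. Rudolph, Creating superpositions that correspond to efficiently integrable probability distributions, arXiv:quant-ph/0208112.
\bibitem{Somma} R. D. Somma, S. Boixo, H. Barnum, and E. Knill, Quantum simulations of classical annealing processes, Phys. Rev. Lett. 101, 130504 (2008).
\bibitem{WA} P. Wocjan and A. Abeyesinghe, Speedup via quantum sampling, Phys. Rev. A 78, 042336 (2008).
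\bibitem{Leng} J. Leng, Z. Ding, Z. Chen, and L. Lin, Operator-level quantum acceleration of non-logconcave sampling, arXiv preprint (2025).
\bibitem{TW} K. Temme and P. Wocjan, Quantized Markov chain couplings that prepare qsamples, arXiv preprint (2025).
\bibitem{AMRR} A. Ambainis, L. Magnin, M. Roetteler, and J. Roland, Symmetry-assisted adversaries for quantum state generation, CCC (2011).
\bibitem{LR} N. Lindzey and A. Rosmanis, A tight lower bound for non-coherent index erasure, ITCS (2020).
\bibitem{ACL} A. Ambainis, A. M. Childs, and Y.-K. Liu, Quantum property testing for bounded-degree graphs, arXiv:1012.3174.
\bibitem{KSS} C. Kayal, S. Sen, and D. Szab\'o, Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model, arXiv:2610.01752.
\bibitem{Lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le, Flow matching for generative modeling, ICLR (2023).
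\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole, Score-based generative modeling through stochastic differential equations, ICLR (2021).
\bibitem{Lutomirski} A. Lutomirski, Component mixers and a hardness result for counterfeiting quantum money, arXiv:1107.0321.
\bibitem{Farhi} E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, and P. Shor, Quantum money from knots, ITCS (2012).
\bibitem{NN} A. Natarajan and C. Nirkhe, A distribution testing oracle separating QMA and QCMA, CCC (2023).
\bibitem{LMY} J. Liu, S. Mutreja, and H. Yuen, QMA vs.\ QCMA and pseudorandomness, arXiv:2411.14416.
\bibitem{BHNZ} J. Bostanci, J. Haferkamp, C. Nirkhe, and M. Zhandry, Separating QMA from QCMA with a classical oracle, arXiv preprint (2025).
\bibitem{BHV} J. Bostanci, A. Huang, and V. Vaikuntanathan, Separating quantum and classical advice with good codes, arXiv:2602.09385.
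\bibitem{MPR} D. Miloschewsky, S. Podder, and D. Rudolph, En route to a standard QMA$_1$ vs.\ QCMA oracle separation, arXiv:2604.26921.
\bibitem{AarMoney} S. Aaronson, Quantum copy-protection and quantum money, CCC (2009).
\bibitem{AC} S. Aaronson and P. Christiano, Quantum money from hidden subspaces, STOC (2012).
\bibitem{BC} C. Bordenave and B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190, 811 (2019).
\bibitem{VdN} M. Van den Nest, Simulating quantum computers with probabilistic methods, Quantum Inf. Comput. 11, 784 (2011).
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, Quantum lower bounds by polynomials, J. ACM 48, 778 (2001).
\bibitem{AarAdvice} S. Aaronson, Limitations of quantum advice and one-way communication, Theory Comput. 1, 1 (2005).
\bibitem{KSW} H. Klauck, R. \v{S}palek, and R. de Wolf, Quantum and classical strong direct product theorems and optimal time-space tradeoffs, SIAM J. Comput. 36, 1472 (2007).
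\bibitem{AKKT} S. Aaronson, R. Kothari, W. Kretschmer, and J. Thaler, Quantum lower bounds for approximate counting via Laurent polynomials, CCC (2020).
\bibitem{AarCollision} S. Aaronson, Quantum lower bound for the collision problem, STOC (2002).
\bibitem{Zhandry} M. Zhandry, How to construct quantum random functions, FOCS (2012).
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, A new approach to strong convergence, arXiv:2405.16026.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014), Chapters 4 and 5.
\bibitem{ABV} M. S. Albergo, N. M. Boffi, and E. Vanden-Eijnden, Stochastic interpolants: A unifying framework for flows and diffusions, arXiv:2303.08797.
\bibitem{CCL} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, Sampling is as easy as learning the score, ICLR (2023).
\bibitem{HP} U. G. Haussmann and E. Pardoux, Time reversal of diffusions, Ann. Probab. 14, 1188 (1986).
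\bibitem{GL} O. Goldreich and L. A. Levin, A hard-core predicate for all one-way functions, STOC (1989).
\end{thebibliography}

\end{document}
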